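# Shortest frequentist bounds on Lipschitz class probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nadaraya–Watson classifier of Murali, Rojas and Baumann turns a known Lipschitz constant into uncertainty intervals whose width is at best of order $n^{-1/(d+2)}$. We determine how far such intervals can be shortened when the features have a regular density. For every Lipschitz class probability bounded away from 0 and 1, in every dimension, we find the smallest expected width of a valid interval up to a constant factor. A single interval, computed in $\mathcal O(n)$ operations, attains this width at all such functions, with no logarithmic loss. The optimal width ranges from $n^{-1/(d+2)}$ down to $n^{-2/(d+3)}$ and is never smaller. On the decision boundary of the logistic model used by those authors, it is $n^{-3/(2d+5)}$. One-sided bounds behave differently: every valid lower bound loses a factor $n^{(d-1)/(2d+6)-o(1)}$ at some function, and this exponent is sharp.

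## 1 INTRODUCTION

A classifier that reports an interval for each class probability can pass its doubtful predictions to a human. The number it has to pass on depends on the width of the intervals. Murali et al. (2026) obtain finite-sample intervals in linear time, assuming that the class probability has a known Euclidean Lipschitz constant $L$. Their half-width is a bias bound $L\lambda$ plus a sampling error, where $\lambda$ is the bandwidth of a Nadaraya–Watson (NW) estimator. The best bandwidth gives the order $n^{-1/(d+2)}$, up to a logarithm.

Classical theory seems to leave little room for improvement. This rate cannot be beaten at a function whose slope stays below $L$ by a fixed amount (Low, 1997). However, the overlapping synthetic data of Murali et al. are not of this kind. They follow a logistic function, and $L$ is set equal to its largest slope. That slope is attained exactly on the decision boundary, where the intervals decide which predictions are flagged.

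At such points the Lipschitz condition carries more information. A probability that rises as fast as it is allowed to can be bounded from below using distant samples. In one dimension this is a monotonicity phenomenon, which is well understood (Cai et al., 2013). In higher dimensions the useful samples lie in a union of thin tubes with unknown directions. It is then unclear whether one procedure can find them.

**Contributions.** We show that the answer depends on whether one endpoint is wanted or both. Our results are:

- An explicit formula, up to constants, for the shortest valid interval at each individual function. It yields the universal lower bound $n^{-2/(d+3)}$, which is attained.
- A linear-time interval that is valid for every feature distribution and, for regular ones, matches the formula at all functions simultaneously.
- A proof that no one-sided bound has this property when $d\ge2$, with the exact exponent of the loss.
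- The optimal fraction of flagged predictions in the logistic model.

## 2 PROBLEM SETTING

Fix a query $y\in\mathbb R^d$ and a class. We observe i.i.d. pairs $(y_i,z_i)$, $i=1,\dots,n$, where $z_i\in\{0,1\}$ indicates membership in that class and $p(y')=\mathbb P(z_i=1\mid y_i=y')$. The upper bounds apply to each class of a multi-class problem. The lower bounds concern two classes.

**Assumption 1.** The function $p$ belongs to the set $\mathcal F$ of maps $\mathbb R^d\to[0,1]$ that are $L$-Lipschitz for the Euclidean norm, and $L$ is known.

**Nature of measurements.** To measure widths, we need a regular feature distribution. Fix $M\ge4$.

**Assumption 2.** The features have a density that is at most $M$, is at least $1/M$ within distance 1 of $y$, and vanishes beyond distance $M$ from $y$.

**Overlapping distributions.** The next assumption is needed only for the optimality statements.

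**Assumption 3.** On the support of the features, $1/M\le p\le1-1/M$.

We write $\mathcal F^\circ$ for the members of $\mathcal F$ that satisfy Assumption 3.

**Valid intervals.** For a given feature distribution, a possibly randomized interval $I$ is *valid* if $\mathbb P_q(q(y)\in I)\ge1-\delta$ for all $q\in\mathcal F$. Following Cai et al. (2013), we use the benchmark
$$W^*(p)=\inf_{I\text{ valid}}\mathbb E_p|I|.$$
An interval in this infimum may be designed with full knowledge of $p$ and of the feature distribution.

**Notation.** Throughout, $n\ge2$, $\delta\le1/10$, $\ell=\log(1/\delta)$, and
$$h:=(L^d\ell/n)^{1/(d+2)}\le\min\{L,1/3\}.$$
Constants $c,C>0$ may change from line to line. They depend only on $d$ and $M$ unless stated otherwise, as do the constants in $\asymp$.

We use the coordinates $x=L(y'-y)$, in which the query is the origin and $p$ is 1-Lipschitz. Let $\mu$ be the law of $x_i$, $B_r$ the closed ball of radius $r$ about the origin, and $|A|$ the volume of $A$. Under Assumption 2, $\mu$ is supported in $B_{ML}$, and
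$$n\mu(A)\le\frac{M\ell|A|}{h^{d+2}}\ \text{ for all }A,\qquad n\mu(A)\ge\frac{\ell|A|}{Mh^{d+2}}\ \text{ for }A\subseteq B_L.\tag{1}$$

The optimal width will turn out to be
$$\epsilon(p)=\min_{0<r\le L}\{D(r)+s(r)\},\tag{2}$$
where
$$D(r)=2r-\Big(\max_{\|x\|=r}p(x)-\min_{\|x\|=r}p(x)\Big),\qquad s(r)=h\Big(\frac hr\Big)^{\frac{d+1}{d+3}}.$$
With $r=L\lambda$, the term $D(r)$ is the two-sided NW bias allowance $2L\lambda$ minus the oscillation of $p$ at distance $\lambda$. The term $s(r)$ is a sampling error, and it satisfies
$$s(r)^{(d+3)/2}\,r^{(d+1)/2}=h^{d+2}.\tag{3}$$
Taking $r=h$ shows that $\epsilon(p)\le3h\le1$. Since $D(r)\ge2r-1$, the minimum in (2) is attained at some $r\le R:=\min\{1,L\}$.

## 3 CLASSIFIER

We define the interval in Section 3.1, bound its width in Section 3.2, and count operations in Section 3.3.

### 3.1 Polar classifier

We build a histogram in polar coordinates about the query. For each integer $j\ge0$ with $r_j:=2^jh\le R$, put
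$$s_j=s(r_j),\qquad\theta_j=\sqrt{s_j/r_j}\le1.$$
Cut each face of $[-1,1]^d$ into $\lceil1/\theta_j\rceil^{d-1}$ congruent open subcubes. The cones over these subcubes divide the shell $\{r_j/2<\|x\|\le r_j\}$ into *cells*. Samples in no cell are ignored. If $S$ is a cell, so is $-S$. We write $s_S=s_j$ for a cell in shell $j$.

Split the sample into two halves. On the first half, compute
$$\hat G(S)=\operatorname*{avg}_{x_i\in S}(\|x_i\|-z_i)+\operatorname*{avg}_{x_i\in-S}(\|x_i\|+z_i),$$
with $\hat G(S)=\infty$ if either cell is empty. Let $\hat S$ minimize $\max\{\hat G(S),s_S\}$, with ties broken in a fixed order.

On the second half, let $N_\pm$ count the samples in $\pm\hat S$, and set
$$\underline p=\operatorname*{avg}_{x_i\in\hat S}(z_i-\|x_i\|)-\sqrt{\frac{\log(2/\delta)}{2N_+}},\qquad
\overline p=\operatorname*{avg}_{x_i\in-\hat S}(z_i+\|x_i\|)+\sqrt{\frac{\log(2/\delta)}{2N_-}}.\tag{4}$$
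An empty cell gives $\underline p=0$ or $\overline p=1$. The *polar interval* is $\hat I=[\underline p,\overline p]\cap[0,1]$.

### 3.2 Deriving bounds on the width

#### 3.2.1 Bias

Define the *gaps*
$$g_\pm(x)=\|x\|\mp\big(p(x)-p(0)\big)\in[0,2\|x\|].$$
They are the biases that a sample at $x$ contributes to the lower and upper endpoints. Note that $D(r)=\min_{\|x\|=r}g_++\min_{\|x\|=r}g_-$. The statistic $\hat G(S)$ estimates the total bias
$$G(S)=\mathbb E[g_+(x)\mid x\in S]+\mathbb E[g_-(x)\mid x\in-S].$$

**Lemma 1.** *Under Assumption 1, for unit vectors $u,u'$ and radii $b,r>0$:*

*(a) $g_\pm(ru)$ is nondecreasing in $r$, and hence so is $D(r)$;*

*(b) $g_\pm(bu')\le g_\pm(ru)+b\|u-u'\|^2$ if $b\le r/2$;*

*(c) $g_+(bu)+g_-(-ru')\ge\frac14\min\{b,r\}\,\|u-u'\|^2$.*

By (b), a point with a small gap comes with a whole tube of such points. By (c), the tubes that serve the two endpoints must point in nearly opposite directions. The lemmas of this section are proved in Appendices A and B.

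**Lemma 2.** *Under Assumptions 1 and 2, $\epsilon_0:=\min_S\max\{G(S),s_S\}\le C\epsilon(p)$.*

#### 3.2.2 Sampling error

Selecting among polynomially many cells would normally cost a logarithm. It does not here, because only a few cells of a shell can have small bias, whatever the function is.

**Lemma 3.** *Under Assumptions 1 and 2, for $t\ge s_j$, at most $C(t/s_j)^{(d-1)/2}$ cells of shell $j$ satisfy $G(S)\le t$.*

**Lemma 4.** *Under Assumptions 1 and 2, the variable $X=\max\{G(\hat S),s_{\hat S}\}$ satisfies $\mathbb P_p(X>2t^2\epsilon_0)\le Ce^{-c\ell t^2}$ for all $t\ge2$.*

#### 3.2.3 Combined bounds

Let $\Delta=\sup_{t\in\hat I}|t-p(0)|$, with $\Delta=0$ if $\hat I$ is empty.

**Theorem 1.** *The polar interval is valid for every feature distribution. Under Assumptions 1 and 2, $\mathbb E_p\Delta^2\le C\epsilon(p)^2$. In particular, $\mathbb E_p|\hat I|\le C\epsilon(p)$.*

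*Proof.* Condition on the first half and on all features. The remaining labels are independent, and $p(x_i)-\|x_i\|\le p(0)\le p(x_i)+\|x_i\|$. By Hoeffding's inequality, each endpoint in (4) fails with probability at most $\delta/2$.

For the width, condition on the first half only, and write $s=s_{\hat S}$. A cell of shell $j$ has volume at least $cr_j^d\theta_j^{d-1}$, which equals $ch^{d+2}/s_j^2$ by (3). Thus (1) gives
$$n\mu(S)\ge c\ell/s_S^2\quad\text{for every cell }S.\tag{5}$$
By the Chernoff bound, both $N_\pm$ are at least $c\ell/s^2$, except with probability $2e^{-c/s^2}\le Cs^2$. On the exceptional event we use $\Delta\le1$.

Given counts that are this large, the square roots in (4) are at most $Cs$. Each average has variance at most $Cs^2$ and mean within $G(\hat S)$ of $p(0)$. The conditional mean of $\Delta^2$ is therefore at most $CX^2$. Lemmas 4 and 2 give $\mathbb EX^2\le C\epsilon(p)^2$. ∎

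### 3.3 Computational efficiency

Each sample lies in at most one cell, which is found by rounding $\log_2(\|x_i\|/h)$ and the coordinates of $x_i/\|x_i\|_\infty$. Since $\theta_j^{-1}=(r_j/h)^{(d+2)/(d+3)}\le n^{1/(d+3)}$, there are $\mathcal O(n^{(d-1)/(d+3)}+\log n)$ cells. For fixed $d$, a query takes one pass over the data and $\mathcal O(n)$ operations, as for the regular NW classifier.

## 4 LOWER BOUNDS

### 4.1 Two-sided intervals

**Theorem 2.** *Under Assumptions 1–3, every valid interval satisfies $\mathbb P_p\big(|I|\ge c\,\epsilon(p)\big)\ge1/2$.*

The proof is in Appendix C. Together with Theorem 1, it determines the benchmark.

**Corollary 1.** *Under Assumption 2, uniformly over $p\in\mathcal F^\circ$,*
$$\mathbb E_p|\hat I|\asymp W^*(p)\asymp\epsilon(p).$$
*Moreover, with constants that also depend on $L$,*
$$\inf_{p\in\mathcal F^\circ}W^*(p)\asymp(\ell/n)^{2/(d+3)},\qquad\sup_{p\in\mathcal F^\circ}W^*(p)\asymp(\ell/n)^{1/(d+2)}.$$

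*Proof.* The first claim combines Theorems 1 and 2. We always have $s(R)\le\epsilon(p)\le3h$. A constant function has $D(r)=2r$, so $\epsilon(p)\ge h$. The function $1/2+\langle e_1,x\rangle$, clipped to $[1/4,3/4]$, has $D(R/4)=0$, so $\epsilon(p)\le4s(R)$. ∎

The faster rates cannot be obtained by changing the radial kernel or the bandwidth.

**Corollary 2.** *Suppose Assumption 2 holds and the feature distribution is rotation invariant about the query. Let $I$ be a valid interval that depends only on the pairs $(\|y_i-y\|,z_i)$. Then $\mathbb E_p|I|\ge ch$ for every $p\in\mathcal F^\circ$.*

*Proof.* Let $\bar p\in\mathcal F^\circ$ be the average of $p$ over all orthogonal maps. The pairs have the same law under $p$ and $\bar p$. For $\bar p$ we have $D(r)=2r$, so $\epsilon(\bar p)\ge h$. Apply Theorem 2. ∎

### 4.2 One-sided bounds

To certify a predicted label, it is enough to bound its probability from below. Call a statistic $\underline p$ a *valid lower bound* if $\mathbb P_q(\underline p\le q(0))\ge1-\delta$ for all $q\in\mathcal F$. Its *shortfall* at $p$ is $\mathbb E_p(p(0)-\underline p)_+$. Let $V^*(p)$ be the infimum of the shortfall over valid lower bounds. The price of using one bound for all functions is
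$$\Pi_n=\inf_{\underline p\text{ valid}}\ \sup_{p\in\mathcal F^\circ}\frac{\mathbb E_p(p(0)-\underline p)_+}{V^*(p)}.$$
By Corollary 1, the corresponding ratio for two-sided intervals is bounded.

**Theorem 3.** *Fix $d\ge2$, $L$, $\delta$, and a feature distribution satisfying Assumption 2. Then*
$$\Pi_n=n^{\frac{d-1}{2d+6}+o(1)}.$$
*More precisely, for every $\alpha>0$ and all large $n$, with constants independent of $n$:*

*(a) There is a family $\mathcal G_n\subseteq\mathcal F^\circ$ on which $V^*(p)\le Cn^{-1/2}$, while every valid lower bound has shortfall at least $n^{-2/(d+3)-\alpha}$ at some member of $\mathcal G_n$.*

*(b) $\Pi_n\le Cn^{(d-1)/(2d+6)}\sqrt{\log n}$.*

The functions in (a) rise at full slope along a constant fraction of all rays. These rays form a Cantor-like set that is hidden from the data at every scale. This does not conflict with Corollary 1, because at such functions the other endpoint determines the width. The proof is in Appendix D.

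## 5 EXAMPLES

**A conservative Lipschitz constant.** Suppose $p\in\mathcal F^\circ$ is affine within distance 1 of the query, with slope $(1-\beta)L$ and $0\le\beta\le1$. Then $D(r)=2\beta r$, and Corollary 1 gives
$$W^*(p)\asymp\beta^{\frac{d+1}{2d+4}}\,h+s(L).$$
This quantifies the value of knowing the Lipschitz constant accurately. A fixed $\beta>0$ affects only the constant in front of $n^{-1/(d+2)}$.

**Logistic data.** In the original coordinates, let $p(y')=1/(1+e^{-4L\langle e_1,y'\rangle})$. Up to a rigid motion, this is the model of Murali et al. (2026, Appendix C). Let the features be uniform on the ball of radius 2 about the origin, and let the query be uniform on the unit ball. A query is *flagged* if its interval contains $1/2$.

**Proposition 1.** *Fix $d$, $L$ and $\delta$, and let $n\to\infty$. On the decision boundary, $W^*(p)$ has order $n^{-3/(2d+5)}$. The polar interval flags a query with probability $\mathcal O(n^{-3/(2d+5)})$. Every procedure that is valid at each query flags with probability at least of this order.*

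The proof is in Appendix E. The table compares the widths, omitting the logarithm in the NW bound.

| | General $d$ | $d=1$ | $d=2$ |
|---|---|---|---|
| NW bound, best bandwidth | $n^{-1/(d+2)}$ | $n^{-1/3}$ | $n^{-1/4}$ |
| Optimal, logistic decision boundary | $n^{-3/(2d+5)}$ | $n^{-3/7}$ | $n^{-1/3}$ |
| Optimal, most favourable $p\in\mathcal F^\circ$ | $n^{-2/(d+3)}$ | $n^{-1/2}$ | $n^{-2/5}$ |

## 6 RELATED WORK

**Limits of adaptive intervals.** Low (1997) and Cai and Low (2004) bound expected widths by moduli of continuity, and our Lemma 5 is the usual two-point argument behind such bounds. Armstrong and Kolesár (2018) derive, in Gaussian models, intervals and one-sided bounds that are optimal at a function chosen in advance. They also show that little can be gained at constant functions. Our results evaluate the benchmark at every function of $\mathcal F^\circ$ and decide whether one procedure can attain it everywhere.

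**Shape constraints.** The closest work is Cai et al. (2013), who attain the benchmark at every monotone or convex function of one variable. From them we take the use of two estimators with biases of opposite sign, selected independently of the final interval. A univariate Lipschitz function is monotone after adding a linear term, a fact used for estimation by Takatsu et al. (2023). Our case $d=1$ is therefore close to known results, and the contribution lies in $d\ge2$.

For several variables, Kwon and Kwon (2020) adapt to Hölder classes under monotonicity. Datta et al. (2024) extend the bands of Dümbgen (2003) to multivariate monotone and convex functions. Those works use shape constraints that are known in advance. We know of no earlier interval that is optimal at each multivariate Lipschitz function, or of an earlier polynomial separation between one-sided and two-sided adaptation over this class.

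**Functions of maximal slope.** Wang (2026) finds the integrated squared risk of Lipschitz least squares at an affine function of slope $L$. It is $n^{-4/(3d-1)}$ for $d\ge4$, which is worse than minimax for $d\ge6$. That work concerns one estimator and does not treat intervals. Estimates like Lemma 1(c) are familiar from the study of transport rays (Evans and Gangbo, 1999; Caffarelli et al., 2002).

**Moment matching.** Priors with matching moments are a standard tool for lower bounds (Lepski et al., 1999; Cai and Low, 2011). Juditsky and Nemirovski (2002) use them for tests of positivity and related constraints. In our problem all rays meet at the query, so the matching must be repeated on nested angular scales while the Lipschitz constant is preserved exactly.

## 7 CONCLUSIONS

With a known Lipschitz constant and overlapping classes, the shortest valid interval has width of order (2), and a linear-time method attains it. The NW rate can be improved polynomially where the slope reaches $L$, but never beyond $n^{-2/(d+3)}$. Two-sided intervals adapt to every function at a constant cost, whereas one-sided bounds pay a polynomial cost for $d\ge2$.

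**Future work.** Our constants depend on the dimension and have not been optimized, and we make no claim about performance on high-dimensional data. The lower bounds do not cover probabilities that approach 0 or 1, where the label variance vanishes. It also remains open whether the width (2) can be attained with sublinear query time.

## A BOUNDS ON THE BIAS

We use two properties of the cells of shell $j$. The directions in a cell are within $2\sqrt d\,\theta_j$ of each other, and they have spherical measure at least $c\theta_j^{d-1}$. For $d=1$, the sphere is $\{\pm1\}$ with counting measure.

### A.1 Proof of Lemma 1

The Lipschitz condition gives
$$g_\pm(x')\le g_\pm(x)+\|x'\|+\|x-x'\|-\|x\|.$$
Taking $x'$ on the segment from $0$ to $x$ proves (a).

For (b), take $x=ru$ and $x'=bu'$. Then $\|x-x'\|^2=(r-b)^2+rb\|u-u'\|^2$, so
$$\|x-x'\|-(r-b)\le\frac{rb\|u-u'\|^2}{2(r-b)}\le b\|u-u'\|^2.$$

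For (c), use $\|bu+ru'\|^2=(b+r)^2-br\|u-u'\|^2$ to obtain
$$g_+(bu)+g_-(-ru')\ge b+r-\|bu+ru'\|\ge\frac{br\|u-u'\|^2}{2(b+r)}\ge\frac{\min\{b,r\}}4\|u-u'\|^2.\qquad∎$$

### A.2 Proof of Lemma 2

Let $r\le R$ attain the minimum in (2). If $r<2h$, then $\epsilon(p)\ge s(2h)\ge h/2$. Any cell of shell 0 has $G(S)\le4h$ and $s_S=h$, which suffices.

Otherwise choose $j\ge0$ with $r/4<r_j\le r/2$, so that $s_j\le4s(r)$. Choose unit vectors with $g_+(ru)+g_-(-ru')=D(r)$. By Lemma 1(c), $r\|u-u'\|^2\le4D(r)$.

Let $S$ be a cell of shell $j$ whose closure meets the ray through $u$. For $bv\in S$ with $\|v\|=1$, Lemma 1(b) gives
$$g_+(bv)\le g_+(ru)+4ds_j\tag{6}$$
and
$$g_-(-bv)\le g_-(-ru')+2r_j\|v-u\|^2+2r_j\|u-u'\|^2\le g_-(-ru')+8ds_j+4D(r).$$
Hence $G(S)\le5D(r)+12ds_j\le C\epsilon(p)$. ∎

## B BOUNDS ON THE SAMPLING ERROR

### B.1 Proof of Lemma 3

Let $S,S'$ be cells of shell $j$ with $G(S),G(S')\le t$. Since the gaps are nonnegative, there are points $bu\in S$ and $b'u'\in S'$, with $u,u'$ unit vectors, such that $g_+(bu)\le t$ and $g_-(-b'u')\le t$. Lemma 1(c) gives
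$$\|u-u'\|^2\le16t/r_j=16\theta_j^2\,t/s_j.$$
Fixing $S$, we see that the directions of all such cells $S'$ lie in one cap of radius $C\theta_j\sqrt{t/s_j}$. Comparing spherical measures proves the claim. ∎

### B.2 Proof of Lemma 4

By (5) and the Chernoff bound, a cell $S$ receives at least $c\ell/s_S^2$ first-half samples, except with probability $e^{-c\ell/s_S^2}$. Given the count, the summands $\|x_i\|\mp z_i$ are i.i.d. and lie in an interval of length 2. Applying Hoeffding's inequality in $S$ and $-S$ gives
$$\mathbb P\big(|\hat G(S)-G(S)|\ge a\big)\le6\exp(-c\ell a^2/s_S^2),\qquad0<a\le4.\tag{7}$$

All cells satisfy $G(S)\le4$ and $s_S\le1$, so we may assume $2t^2\epsilon_0<4$. Put $w=t\epsilon_0$, and let $S^*$ attain $\epsilon_0$. By (7), except with probability $6e^{-c\ell t^2}$, we have $\hat G(S^*)\le\epsilon_0+w/2\le w$. On this event, $\max\{\hat G(\hat S),s_{\hat S}\}\le w$. If in addition $X>2tw$, then some cell satisfies
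$$s_S\le w,\qquad G(S)>2tw,\qquad\hat G(S)\le G(S)/2.\tag{8}$$

Group the cells that meet the first two conditions by their shell $j$ and by the integer $m\ge1$ with $2^mtw<G(S)\le2^{m+1}tw$. Put $\xi=2^mtw/s_j$. By Lemma 3, the group has at most $C\xi^{(d-1)/2}$ cells. By (7), the probability that one of them satisfies (8) is at most
$$C\xi^{(d-1)/2}e^{-c\ell\xi^2}\le Ce^{-c\ell\xi^2/2}.$$

Number the shells with $s_j\le w$ outwards by $i=0,1,\dots$. Since $s_{j+1}^2\le s_j^2/2$, we have $\xi^2\ge4^m2^it^2$. Summing over $m$ and $i$ gives $Ce^{-c\ell t^2}$. ∎

## C LOWER BOUND FOR TWO-SIDED INTERVALS

For $\eta>0$, let $A_\pm=\{x\in B_{ML}:g_\pm(x)\le\eta\}$.

**Lemma 5.** *Under Assumptions 1–3, suppose $\eta\le1/(2M)$ and $\eta^2|A_+|\le h^{d+2}/(80M^2)$. Then there is $q\in\mathcal F$ with $q(0)=p(0)-\eta$ such that, for every event $E$, $\mathbb P_q(E)\le\delta$ implies $\mathbb P_p(E)\le2/5$.*

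*Proof.* Take
$$q(x)=\min\{p(x),\,p(0)-\eta+\|x\|\}=p(x)-(\eta-g_+(x))_+.$$
Then $q\in\mathcal F$, and $q(1-q)\ge1/(4M)$ on the support of $\mu$. The Kullback–Leibler divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$. Hence, by (1),
$$\mathrm{KL}(\mathbb P_p\|\mathbb P_q)\le4M\eta^2\,n\mu(A_+)\le\ell/20.$$
The data-processing inequality gives $\ell\,\mathbb P_p(E)\le\ell/20+\log2$. The claim follows from $\ell\ge\log10$. ∎

**Proof of Theorem 2.** Let $\eta=c_0\epsilon(p)$, where $c_0\le1/(2M)$ is chosen below. Let $r_\pm=\max_{x\in A_\pm}\|x\|$. Exchanging the two labels exchanges $g_+$ and $g_-$, so we may assume $r:=r_+\le r_-$.

By Lemma 1(a), there is a unit vector $u'$ with $g_-(-ru')\le\eta$, and so $D(r)\le2\eta$. Since $r/M\le L$,
$$\epsilon(p)\le D(r/M)+s(r/M)\le2\eta+Ms(r).$$
Therefore $\eta/s(r)\le2Mc_0$.

Let $bu\in A_+$ with $\|u\|=1$ and $b>0$. Then $b\le r$, and Lemma 1(c) gives $b\|u-u'\|^2\le8\eta$. Thus $\|bu-bu'\|^2\le8\eta r$. This places $A_+$ in a cylinder of length $2r$ and radius $\sqrt{8\eta r}$. By (3),
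$$\eta^2|A_+|\le C\eta^{\frac{d+3}2}r^{\frac{d+1}2}=C\Big(\frac{\eta}{s(r)}\Big)^{\frac{d+3}2}h^{d+2}\le C(2Mc_0)^{\frac{d+3}2}h^{d+2}.$$

For small $c_0$, Lemma 5 applies to $E=\{p(0)-\eta\notin I\}$. Under $\mathbb P_p$, the interval then contains both $p(0)$ and $p(0)-\eta$ with probability at least $1-\delta-2/5\ge1/2$. ∎

## D THE PRICE OF ONE-SIDED BOUNDS

In this appendix, $n$ is large, and constants may also depend on $L$, $\delta$ and the integer $T$ below.

For a fixed set $A\subseteq B_1$ containing $N_A$ of the samples, and for $\delta'\le\delta$, define
$$\underline p_{A,\delta'}=\Big(\operatorname*{avg}_{x_i\in A}(z_i-\|x_i\|)-\sqrt{\frac{\log(1/\delta')}{2N_A}}\Big)_+,$$
with value 0 if $N_A=0$. As in Theorem 1, this exceeds $p(0)$ with probability at most $\delta'$, for every $p\in\mathcal F$. Splitting on the event $N_A\ge n\mu(A)/2$ shows that its shortfall is at most
$$\mathbb E[g_+(x)\mid x\in A]+C\sqrt{\frac{\log(1/\delta')}{n\mu(A)}}.\tag{9}$$

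### D.1 Proof of Theorem 3(a)

**Step 1: the functions.** Fix an integer $T\ge1$ and let $K=Td$. Define $\Lambda$ and $\eta$ by
$$\eta=\Lambda^{-(T+3)},\qquad n\,\eta^{(d+3)/2}\Lambda^{2d}=1.\tag{10}$$
Then $\Lambda$ is a positive power of $n$, and $\eta=n^{-a_T}$ with $a_T\to2/(d+3)$ as $T\to\infty$. Choose $T$ so that $a_T<2/(d+3)+\alpha$.

Define radii $b_i=\eta\Lambda^{i+2}$ and angles $\phi_i=\Lambda^{-i/2}$. Note that $b_{T+1}=1$ and $b_T<\rho:=\min\{L,1/4\}$. For $1\le i\le T$, let $U_i$ be a maximal $4\phi_i$-separated subset of the unit sphere. It has $\asymp\phi_i^{1-d}$ points.

Let $\psi(t)=1-\min\{1,(t-1)_+\}^2$, which equals 1 for $t\le1$ and 0 for $t\ge2$. Given coefficients $\zeta_0,\zeta_{i,v}\in[0,1]$, define functions on the sphere by
$$F_0=1-\zeta_0,\qquad F_i(u)=K^i\Big(1-\sum_{v\in U_i}\zeta_{i,v}\,\psi\big(\|u-v\|/\phi_i\big)\Big).$$
The bumps of level $i$ live on disjoint open caps of radius $2\phi_i$, so $0\le F_i\le K^i$. Since $(\psi')^2\le4(1-\psi)$, the spherical gradient satisfies $\|\nabla F_i\|^2\le4K^iF_i/\phi_i^2$ almost everywhere.

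Let $F(r,u)$ equal $F_i(u)$ at $r=b_i$ for $0\le i\le T$. Let it be linear in $r$ between these radii, and constant in $r$ below $b_0$ and above $b_T$. With $w(r)=1+(\log(r/\eta))_+/\log(1/\eta)$, set
$$p_\zeta(ru)=\tfrac12+r-\eta\,w(r)F(r,u)\quad(r\le\rho),\qquad p_\zeta(ru)=p_\zeta(\rho u)\quad(r>\rho).$$
Here $1\le w\le2$, so $p_\zeta$ takes values in $[1/4,3/4]$ for all coefficients. It is affine in $\zeta$, and $p_\zeta(0)=\frac12-\eta(1-\zeta_0)$.

**Step 2: if $F_0\le F_1\le\dots\le F_T$, then $p_\zeta\in\mathcal F^\circ$.** For $r\ge b_{i-1}$ we have $\phi_i^{-2}\le r/(\eta\Lambda)$. Convexity of the squared norm therefore gives, almost everywhere,
$$\|\nabla_uF\|^2\le\frac{CrF}{\eta\Lambda}.$$
For $\eta<r<\rho$, put $\Gamma=\eta\,\partial_r(wF)$. Since $0\le\partial_rF\le C/b_0$,
$$\frac{\eta F}{r\log(1/\eta)}\le\Gamma\le\frac{C}{\log(1/\eta)}+\frac C{\Lambda^2}\le1.$$
Using $(1-\Gamma)^2\le1-\Gamma$ and $\Lambda/\log(1/\eta)\to\infty$, we obtain
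$$\|\nabla p_\zeta\|^2=(1-\Gamma)^2+\frac{\eta^2w^2\|\nabla_uF\|^2}{r^2}\le1-\frac{\eta F}{r\log(1/\eta)}+\frac{C\eta F}{r\Lambda}\le1.$$
On $B_\eta$, the function equals $p_\zeta(0)+\|x\|$. Thus $p_\zeta$ is Lipschitz on $B_\rho$ with gradient norm at most 1 almost everywhere, so it is 1-Lipschitz there. Its extension is its composition with the projection onto $B_\rho$, which is also 1-Lipschitz.

**Step 3: the priors.** Let $k$ be binomial with parameters $K$ and $1/2$. Let $\nu_{\rm e}$ and $\nu_{\rm o}$ be the laws of $1-k/K$ conditioned on $k$ being even and odd, respectively. The identity $\sum_k(-1)^k\binom Kkk^m=0$ for $m<K$ shows that their moments of order less than $K$ agree. The law $\nu_{\rm e}$ has mass $2^{1-K}$ at 1, while $\nu_{\rm o}$ is supported in $[0,1-1/K]$.

For $0\le m\le T$, define a prior $\pi_m$ as follows. Set $\zeta_0=1$ and draw the levels in increasing order. Given the earlier levels, the coefficients of level $i$ are independent. The coefficient $\zeta_{i,v}$ has law $\nu_{\rm e}$ if $i\le m$ and $F_{i-1}$ vanishes on the cap of its bump. Otherwise it has law $\nu_{\rm o}$. Finally, let $\pi_{-1}$ set $\zeta_0=0$ and draw all other coefficients independently from $\nu_{\rm o}$.

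Under each of these priors, if $F_{i-1}(u)>0$, then any level-$i$ bump covering $u$ has a coefficient drawn from $\nu_{\rm o}$. Hence $F_i(u)\ge K^{i-1}\ge F_{i-1}(u)$. By Step 2, all these priors are supported in $\mathcal F^\circ$.

**Step 4: the data cannot distinguish $\pi_T$ from $\pi_{-1}$.** Fix all coefficients except one, of level $i\in\{0,\dots,T\}$, and call its value $t$. Then $p_\zeta=p_0+t\Psi$ with $0\le\Psi\le C\eta$. Within $B_{ML}$, the function $\Psi$ vanishes outside a set of volume at most
$$Cb_{i+1}^d\phi_i^{d-1}=Cb_{i+1}^{(d+1)/2}(\eta\Lambda^3)^{(d-1)/2}\le C(\eta\Lambda^3)^{(d-1)/2}.$$
Let $\chi=\int\Psi^2/(p_0(1-p_0))\,d\mu$. By (10),
$$n\chi\le C\Lambda^{3(d-1)/2-2d}\le C\Lambda^{-2}.$$

Let $\mathcal L_t$ be the likelihood ratio of the sample under $p_0+t\Psi$ to that under $p_0$. Then $\mathbb E_{p_0}[\mathcal L_t\mathcal L_{t'}]=(1+tt'\chi)^n$. If two laws $\nu,\nu'$ on $[0,1]$ have equal moments of order less than $k$, where $k\in\{1,K\}$, it follows that
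$$\mathbb E_{p_0}\Big(\int\mathcal L_t\,d(\nu-\nu')\Big)^2=\sum_{j\ge k}\binom nj\chi^j\Big(\int t^j\,d(\nu-\nu')\Big)^2\le C\Lambda^{-2k}.$$
Replacing $\nu$ by $\nu'$ therefore changes the law of the data by at most $C\Lambda^{-k}$ in total variation.

Let $Q_m$ be the law of the data under $\pi_m$. The case $k=1$, applied to $\zeta_0$, gives $\mathrm{TV}(Q_0,Q_{-1})\le C/\Lambda$.

For $m\ge1$, the coefficients outside level $m$ have the same joint law under $\pi_m$ and $\pi_{m-1}$. Under both priors, the later levels are independent of levels $0,\dots,m$. Given the coefficients outside level $m$, those of level $m$ are therefore independent, and we can change their laws one at a time, with $k=K$. Summing over all coefficients gives
$$\mathrm{TV}(Q_T,Q_{-1})\le C\Lambda^{-1}+C\Lambda^{T(d-1)/2-K}\longrightarrow0.\tag{11}$$

**Step 5: under $\pi_T$, many rays have full slope.** Let $N_i$ count the level-$i$ coefficients equal to 1, so $N_0=1$. For $i\ge1$, each of them gives a cap of radius $\phi_i$ on which $F_i=0$, and these caps are disjoint.

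Each such cap contains the caps of at least $c\Lambda^{(d-1)/2}$ bumps of level $i+1$. Indeed, by maximality, the concentric cap of radius $\phi_i/2$ is covered by caps of radius $4\phi_{i+1}$ centred in $U_{i+1}$, and $6\phi_{i+1}\le\phi_i/2$. At level 1, all coefficients have law $\nu_{\rm e}$.

Given the earlier levels, $N_{i+1}$ is thus binomial with success probability $2^{1-K}$ and at least $cN_i\Lambda^{(d-1)/2}$ trials. Since $d\ge2$, Chebyshev's inequality and induction give $N_T\ge c\phi_T^{1-d}$ with probability tending to one. Let $\mathcal G_n$ consist of the functions in the support of $\pi_T$ for which this holds.

For $p\in\mathcal G_n$, the function $F_T$ vanishes on a set of directions of measure at least $c$. By monotonicity, so do all $F_i$. Hence $g_+=0$ on a set $A\subseteq B_\rho$ with $\mu(A)\ge c$. By (9), $V^*(p)\le Cn^{-1/2}$.

**Step 6: conclusion.** A valid lower bound satisfies $Q_{-1}(\underline p\le\frac12-\eta)\ge0.9$. By (11) and Step 5, some $p\in\mathcal G_n$ has $\mathbb P_p(\underline p\le\frac12-\eta)\ge1/2$. Since $p(0)=1/2$, the shortfall at $p$ is at least $\eta/2\ge n^{-2/(d+3)-\alpha}$. ∎

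### D.2 Proof of Theorem 3(b)

For $p\in\mathcal F^\circ$, put
$$m(r)=\min_{\|x\|=r}g_+(x),\qquad\epsilon_+=\min_{0<r\le R}\{m(r)+(nr^d)^{-1/2}\}\le Ch.$$

We first bound the benchmark from below. Take $\eta=c_0\epsilon_+$ with $c_0\le1/2$, and let $r_+=\max_{x\in A_+}\|x\|$. Evaluating the minimum at $r_+R/(ML)$ and using Lemma 1(a) gives $\epsilon_+\le\eta+C(nr_+^d)^{-1/2}$. Hence $\eta^2|A_+|\le Cc_0^2/n$. For small $c_0$, Lemma 5 applies to the event $\{\underline p>p(0)-\eta\}$ and yields $V^*(p)\ge c\epsilon_+$.

Now let $N\le Cn$ be the number of polar cells, and use the valid lower bound $\max_S\underline p_{S,\delta/N}$. By (5) and (9), for every cell $S$, its shortfall is at most
$$\mathbb E[g_+(x)\mid x\in S]+Cs_S\sqrt{\log n}.$$
Let $r$ attain $\epsilon_+$. If $r<2h$, then $\epsilon_+\ge ch$, and a cell of shell 0 gives shortfall at most $Ch\sqrt{\log n}$. Otherwise, the cell constructed for (6) gives shortfall at most $m(r)+Cs(r)\sqrt{\log n}$. Since
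$$s(r)\,(nr^d)^{1/2}\le C(nr^{d+2})^{\frac{d-1}{2d+6}}\le Cn^{\frac{d-1}{2d+6}},$$
this proves (b). Parts (a) and (b) give the order of $\Pi_n$, because $\frac12-\frac2{d+3}=\frac{d-1}{2d+6}$. ∎

## E THE LOGISTIC MODEL

We prove Proposition 1. Constants depend on $d$, $L$ and $\delta$. Assumptions 2 and 3 hold at all queries with a common $M$. For a query $y$, put $\tau=L\langle e_1,y\rangle$ and write $x=(a,x_\perp)$ with $a=\langle e_1,x\rangle$. Then
$$p(x)=\tfrac12+\tfrac12\tanh\big(2(\tau+a)\big),\qquad D(r)=\int_{\tau-r}^{\tau+r}\tanh^2(2t)\,dt\asymp r(\tau^2+r^2)\quad(r\le L).$$
Let $r_*=n^{-1/(2d+5)}$, so that $s(r_*)\asymp r_*^3$ and $h\le Cr_*^2$. At $\tau=0$ we get $\epsilon(p)\asymp r_*^3$, and Corollary 1 gives the first claim.

**Upper bound on flagging.** Since $|p(0)-1/2|\ge c|\tau|$, Theorem 1 and Markov's inequality give
$$\mathbb P_p(1/2\in\hat I)\le\min\{1,C\epsilon(p)^2/\tau^2\}.$$
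We have $\epsilon(p)\le Cr_*^3$ for $|\tau|\le r_*$, and $\epsilon(p)\le3h$ everywhere. The variable $\tau$ has a bounded density. Integrating over the ranges $|\tau|\le r_*^3$, $r_*^3<|\tau|\le r_*$ and $|\tau|>r_*$ gives at most
$$C\big(r_*^3+r_*^3+h^2/r_*\big)\le Cr_*^3.$$

**Lower bound on flagging.** Let $0<\tau\le c_0r_*^3$ and $\eta=p(0)-1/2\le\tau$. On $B_{ML}$,
$$g_+(x)\ge\|x\|\ \text{ if }a<0,\qquad g_+(x)\ge\|x\|-a+ca^3\ \text{ if }a\ge0.$$
Every point of $A_+$ therefore satisfies $|a|\le C\eta^{1/3}$ and $\|x_\perp\|^2=\|x\|^2-a^2\le C\eta^{4/3}$. Hence
$$\eta^2|A_+|\le C\eta^{(2d+5)/3}\le Cc_0^{(2d+5)/3}/n.$$
For small $c_0$, Lemma 5 shows that a valid interval contains $1/2$ with probability at least $3/5$. Queries of this kind have probability at least $cr_*^3$. ∎
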